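# The number of steps needed for contraction in average reward Markov decision processes, and a Sperner theorem for orbits

Claude

*Autonomous unpublished manuscript*

## 0. Abstract

Zijm showed that when undiscounted value iteration converges in a Markov decision process with $N$ states and finitely many actions, the largest component of the error eventually contracts once in every $2^N$ steps. We show that the correct number of steps, in the worst case over all finite action spaces, is $(1+o(1))\binom N{\lfloor N/2\rfloor}$. The upper bound comes from a purely combinatorial result: every orbit of an inclusion-preserving map on the subsets of an $N$-element set, transient part included, has at most $(1+o(1))\binom N{\lfloor N/2\rfloor}$ members.

## 1. Introduction

Schweitzer and Federgruen [9] proved that undiscounted value iteration converges geometrically if it converges at all. Zijm [11] gave a short proof in which the largest component of the error is shown to contract within $2^N$ steps. This number comes from the pigeonhole principle, applied to a sequence of subsets of the state space. The same sequence, with the same bound $2^N$, occurs in the theory of synchronizing Markov decision processes [2, 3]. In this paper we determine its true maximal length, asymptotically.

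Let $S=\{1,\dots,N\}$ be the state space, $K$ a finite action space, and $p_{ij}^k$ the transition probabilities. Let $v(n)$ be the value iterates and $g^*$ the maximal gain vector, and suppose that $v(n)-ng^*$ converges to $w^*$. It is shown in [11] that from some moment on, after deletion of non-maximizing actions, the error $v(n)-ng^*-w^*$ satisfies

$$x_i(n+1)=\max_{k\in K}\sum_j p_{ij}^k x_j(n),\qquad \lim_{n\to\infty}x(n)=0. \tag{1}$$

The sets used in [11] to analyse (1) are the iterates of

$$\mathrm{Pre}(X)=\Big\{i \;\Big|\; \sum_{j\in X}p_{ij}^k=1\text{ for some }k\in K\Big\}.$$

Call a map $F:2^S\to2^S$ *monotone* if $X\subseteq Y$ implies $FX\subseteq FY$. If moreover $F\emptyset=\emptyset$, the *lifetime* $\tau(X)$ is the least $n$ with $F^nX=\emptyset$, and is $\infty$ if there is none. Let $\lambda_N$ be the largest finite lifetime that occurs for any such map, and put $W=\binom N{\lfloor N/2\rfloor}$.

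**Theorem 1.** *(a) For $N\ge2$ we have $W\le\lambda_N\le(1+O(N^{-1/2000}))W$.*

*(b) For every monotone $F$ and every $X$, the sequence $X,FX,F^2X,\dots$ contains at most $\lambda_N+1$ distinct sets.*

**Theorem 2.** *Let (1) hold and let $\varepsilon$ be the smallest positive transition probability. Then*

$$\max_i x_i(n+\lambda_N)\le(1-\varepsilon^{\lambda_N})\max_i x_i(n),\qquad n=0,1,\dots$$

*For every $N\ge4$ there is an instance of (1), with $\lambda_N$ actions, in which $\max_i x_i(n)=\max_i x_i(0)>0$ for all $n<\lambda_N$.*

It is well known that a *periodic* orbit of a monotone map is an antichain. By Sperner's theorem it has at most $W$ members, and this is attained; see Sontag [10] and Just and Enciso [5]. A transient may contain comparable sets, so this argument does not apply to it. We know of no earlier bound for transients of smaller order than $2^N$.

Section 2 reduces everything to the upper bound in Theorem 1(a), which is proved in section 3.

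## 2. Contraction of value iteration

For the lower bound in Theorem 1(a), list the sets of size $\lfloor N/2\rfloor$ as $M_0,\dots,M_{W-1}$ and put $M_W=\emptyset$. Let $FM_j=M_{j+1}$, and send larger sets to $S$ and smaller sets to $\emptyset$. Then $F$ is monotone and $\tau(M_0)=W$.

**Proof of Theorem 1(b).** Write $R_n=F^nX$. Let $\mathcal D$ be a family closed under taking subsets, and suppose that the orbit first enters $\mathcal D$ at time $t$. Redefine $F$ to be $\emptyset$ on $\mathcal D$. The new map is monotone and gives $X$ lifetime $t$ or $t+1$, so $t\le\lambda_N$. By complementation the same holds for families closed under taking supersets.

Take $n=\lambda_N+1$. It follows that there are $t,t'<n$ with $R_t\subseteq R_n\subseteq R_{t'}$. Put $a=n-t$, $b=n-t'$ and $s=\max(t,t')$. For $m\ge s$ we have $R_m\subseteq R_{m+a}$ and $R_{m+b}\subseteq R_m$, whence

$$R_s\subseteq R_{s+a}\subseteq R_{s+ab}\subseteq R_{s+b}\subseteq R_s .$$

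One of $s+a$, $s+b$ equals $n$, so $R_n=R_s$. ∎

**Proof of Theorem 2.** The first part follows the argument of [11]. It suffices to treat $n=0$. The maximum of $x(n)$ decreases to zero, so we may assume $\mu=\max_i x_i(0)>0$. Let $R_0=\{i\mid x_i(0)>0\}$ and $R_m=\mathrm{Pre}^m(R_0)$. By induction on $m$,

$$x_i(m)\ge\min_{j\in R_0}x_j(0)\quad(i\in R_m),\qquad x_i(m)\le(1-\varepsilon^m)\mu\quad(i\notin R_m).$$

The first inequality shows that $R_m$ is eventually empty. Hence $R_{\lambda_N}=\emptyset$, and the second inequality gives the assertion.

For the example take an orbit $R_0,\dots,R_\lambda=\emptyset$ of lifetime $\lambda=\lambda_N$. No $R_m$ equals $S$, since otherwise all lifetimes would be at most $N<W$. For $0\le k<\lambda$, let action $k$ in state $i$ have the uniform distribution on $R_k$ if $i\in R_{k+1}$, and on $S$ otherwise. By monotonicity $\mathrm{Pre}(R_m)=R_{m+1}$.

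Let $y(n)$ obey the recursion in (1), starting from the indicator vector of $R_0$. Then $y(n)\le1$, with equality exactly on $R_n$. Action $\lambda-1$ is uniform on $S$ in every state, so $\max y(n)-\min y(n)$ is multiplied by at most $1-1/N$ in each step. Hence $y(n)$ tends to a constant vector $c\mathbf 1$ with $c\le\max y(\lambda)<1$. Now take $x(n)=y(n)-c\mathbf 1$. ∎

## 3. Lifetimes under a monotone map

From now on $F$ is monotone, $F\emptyset=\emptyset$, and $N$ is sufficiently large. All estimates are uniform in $F$, and logarithms are to base 2. Put

$$Q=\lfloor N^{1/2000}\rfloor,\qquad T=\lfloor W/Q\rfloor,\qquad \delta=\lfloor W/Q^2\rfloor,\qquad L=\lfloor W/Q^{10}\rfloor .$$

Our aim is to prove $\lambda_N<W+5T$. We use the following facts without comment.

- The lifetime is monotone, and $\tau(FX)=\tau(X)-1$ if $0<\tau(X)<\infty$.
- We have $2^N\le2W\sqrt N$.
- A family with no chain of more than $h$ sets has at most $hW$ members, since it is a union of $h$ antichains.

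An inclusion between two iterates persists when both are shifted in time. We first show that an orbit cannot re-enter one of its own members quickly. We then show that the relevant inclusions are generated by few time differences, and that such a family is hardly larger than an antichain.

Write $[B,A]=\{X\mid B\subseteq X\subseteq A\}$. Let $\nu(B,A)$ be the logarithm of the number of values that $\tau$ takes on $[B,A]$.

**Lemma 1.** *Let $m$ range over an interval $I$ of integers with last element $z$. Suppose $\emptyset\ne B_m\subseteq A_m$, $\tau(A_m)<\infty$, $A_{m+1}=FA_m$ and $B_{m+1}\subseteq FB_m$. Then:*

*(i) $\nu(B_m,A_m)$ is nondecreasing in $m$ and is at most $|A_m\setminus B_m|$;*

*(ii) if $|I|\ge2^N/N$, the average of $|A_m\setminus B_m|$ over $I$ is at most $\nu(B_z,A_z)+\log N$.*

**Proof.** The map $F$ sends $[B_m,A_m]$ into $[B_{m+1},A_{m+1}]$ and lowers lifetimes by one. This gives (i). A pair $(m,X)$ with $X\in[B_m,A_m]$ is determined by $X$ and $\tau(F^{z-m}X)$. Hence $\sum_m2^{|A_m\setminus B_m|}\le2^N2^{\nu(B_z,A_z)}$, and (ii) follows from Jensen's inequality. ∎

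**Lemma 2.** *If $T\le\tau(X)<\infty$ and $1\le e\le3\delta$, then $F^eX\not\subseteq X$.*

**Proof.** Suppose $F^eX\subseteq X$. Put $R_m=F^mX$, $p=e\lceil\log^2N\rceil$ and $\Sigma_m=R_m\setminus R_{m+p}$. The inclusion $R_{m+e}\subseteq R_m$ is strict for $m<T$, so $|\Sigma_m|\ge\log^2N$ for $m\le T/2$.

In this range $\nu(R_{m+p},R_m)$ is nondecreasing and lies between $1$ and $N$. Cut the range into $\lceil\log^2N\rceil$ nearly equal intervals. On one of them, $J$ say, this function stays between some $\nu$ and $(1+o(1))\nu$. Note that $p=o(|J|)$ and $|J|\ge10\cdot2^N/N$.

By Lemma 1, $|\Sigma_m|\ge\nu$ on $J$, while the average of $|\Sigma_m|$ over $J$ is at most $(1+o(1))\nu+\log N$. It follows that $\log N=o(\nu)$, and that $|\Sigma_m|=(1+o(1))\nu$ for *almost all* $m\in J$, meaning all but $o(|J|)$.

Apply Lemma 1(ii) to $[R_{m+2p},R_m]$ on the first quarter of $J$, ending at $z$. We obtain at least $2^{2\nu}/N$ sets in $[R_{z+2p},R_z]$ with distinct lifetimes. Let $Y$ be a uniformly random one of them, and put $Y_m=F^{m-z}Y$ for $m\ge z$ in $J$. Since $Y_m$ determines $Y$, its entropy satisfies

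$$H(Y_m)\ge(2-o(1))\nu. \tag{2}$$

As $Y_m\in[R_{m+2p},R_m]$, it is determined by its intersections with $\Sigma_m$ and $\Sigma_{m+p}$. Subadditivity of entropy therefore gives, for almost all $m\ge z$,

$$\mathbb E|Y_m\cap\Sigma_m|=(\tfrac12+o(1))\nu,\qquad \mathbb E|Y_m\cap\Sigma_{m+p}|=(\tfrac12+o(1))\nu. \tag{3}$$

Next let $\sigma(m)$ be the largest $j$ with $Y_m\subseteq R_j$. It is strictly increasing in $m$. Every set in $[Y_m,R_{\sigma(m)}]$ has $R_{\sigma(m)}$ as the last iterate containing it, so these intervals are pairwise disjoint. By Jensen's inequality the average of $|R_{\sigma(m)}\setminus Y_m|$ is at most $\log N$. Since $Y_{m+p}\subseteq R_{\sigma(m)+p}\subseteq R_{\sigma(m)}$, we get $\mathbb E|Y_{m+p}\setminus Y_m|=o(\nu)$ for almost all $m\ge z$. Together with (3) this yields, for almost all $m\ge z$,

$$\mathbb E|(Y_m\triangle Y_{m+p})\cap\Sigma_{m+p}|=o(\nu). \tag{4}$$

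Choose $z'$ within $o(|J|)$ of the middle of $J$ with $|\Sigma_{z'}|=(1+o(1))\nu$. Put $B_m=Y_m\cup R_{m+p}$ and $Z=B_{z'}$. Then $H(Z)\le(1+o(1))\nu$, because $Z\in[R_{z'+p},R_{z'}]$.

We have $B_{m+1}\subseteq FB_m$ and $R_m\setminus B_m=\Sigma_m\setminus Y_m$. Lemma 1(ii) on $[z,z']$ and (3) thus give $\mathbb E\,\nu(Z,R_{z'})\ge(\frac12-o(1))\nu$.

For $m\ge z'$ put $Z_m=F^{m-z'}Z$. Then $B_m\subseteq Z_m\subseteq R_m$, and by Lemma 1(i) we have $\mathbb E|\Sigma_m\setminus Z_m|\ge(\frac12-o(1))\nu$. Comparing with (3), we find for almost all $m\ge z'$ that

$$\mathbb E|(Y_m\triangle Z_m)\cap\Sigma_m|=o(\nu). \tag{5}$$

Take an $m$ for which (4) holds, (5) holds at both $m$ and $m+p$, and $|\Sigma_m|+|\Sigma_{m+p}|=(2+o(1))\nu$. Then $Y_m$ agrees with $Z_m$ on $\Sigma_m$ and with $Z_{m+p}$ on $\Sigma_{m+p}$, apart from an expected $o(\nu)$ elements. Hence $H(Y_m\mid Z)=o(\nu)$, and so $H(Y_m)\le(1+o(1))\nu$. This contradicts (2). ∎

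The next two lemmas concern sets of integers. Here $rB$ denotes the $r$-fold sumset $B+\dots+B$. The first is a variant of a lemma of Petridis [7], and the proof is his, with a different choice of $X$.

**Lemma 3.** *Let $A,B\subseteq\mathbb Z$ be finite, with $0\in B$ and $|A+B|\le|A|+b$, and let $\eta>0$. There is $X\subseteq A$ with $|A\setminus X|\le b/\eta$ such that $|X+C+rB|\le(1+\eta)^r|X+C|$ for all finite $C\subseteq\mathbb Z$ and all $r\ge1$.*

**Proof.** Let $X\subseteq A$ minimize $|X+B|-(1+\eta)|X|$. The minimum lies between $-\eta|X|$ and $b-\eta|A|$, which bounds $|A\setminus X|$.

It suffices to treat $r=1$, and we use induction on $|C|$. Adjoin an element $c$ to $C$, and let $Z=\{x\in X\mid x+c\in X+C\}$. Then $|X+C|$ grows by $|X|-|Z|$. On the other hand $|X+C+B|$ grows by at most $|X+B|-|Z+B|$, which by minimality is at most $(1+\eta)(|X|-|Z|)$. ∎

Let $I$ be an interval of $L$ integers, let $C\subseteq D$ be finite sets of integers, and let $U,V\subseteq\mathbb Z$ satisfy

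$$x+d\in V\ \Longrightarrow\ x\in U\qquad(d\in D,\ x\in I+D-D). \tag{6}$$

A *crossing* at $x\in I$, in direction $d\in D$, is a pair $(x,d)$ with $x\in U$ and $x+d\notin V$. It is *regular* if $d\notin C$ and

$$x+e\in V,\qquad x+d-e\notin U\qquad\text{for all } e\in D\setminus\{d\}.$$

**Lemma 4.** *Let $\beta>0$. Suppose every $d\in D$ is within $\beta L$ of some $c(d)\in C$, and at most $\beta L$ points carry an irregular crossing. Then there are $O(\beta^{1/6}L)$ regular crossings, with an absolute implied constant.*

**Proof.** Let $P$ be the set of points carrying a regular crossing. Each $x\in P$ carries exactly one crossing, in direction $d(x)$ say. So we may assume that $\beta$ is small.

Let $G$ consist of the points carrying an irregular crossing and the points outside $I$ within $\beta L$ of $I$. Then $|G|\le3\beta L$. For $d\in D\setminus C$ put $s_d=d-c(d)$. Let $M=\lceil\beta^{-1/6}\rceil$ and $r=2M$, and call two points *close* if their difference is a sum of at most $r$ terms $\pm s_d$. Choose a maximal collection of disjoint pairs of close points of $P$ with different directions.

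*The unpaired points.* For an unpaired $x\in P$ put $d=d(x)$ and $x_m=x+ms_d$, $1\le m\le M$. Close unpaired points have the same direction, so $x\mapsto x_m$ is injective for each $m$. Hence at most $M|G|$ unpaired points have some $x_m\in G$.

For the remaining ones all $x_m$ lie in $I\setminus U$. Indeed $x_1\notin U$ by regularity. If $x_m\in I\setminus U$, then $x_{m+1}+c(d)=x_m+d\notin V$ by (6), so $x_{m+1}\in U$ would give an irregular crossing.

These points $x_m$ are all distinct, since $x_m=x'_{m'}$ with $m'<m$ would force $x'=x_{m-m'}\notin U$. Thus there are at most $M|G|+L/M=O(\beta^{1/6}L)$ unpaired points.

*The pairs.* Let $x\in P$, $d=d(x)$, $e,e'\in D\setminus\{d\}$ and $x'=x+e-e'$, and suppose $x'\in I$. Then $(x',d)$ is a crossing. For by (6), $x+e\in V$ implies $x'\in U$, and $x+d-e'\notin U$ implies $x'+d\notin V$.

By a random choice, split $D\setminus C$ into $D_1$ and $D_2$ so that at least half of the pairs have one direction in each part. Let $A_j=\{x\in P\mid d(x)\in D_j\}$ and $B_j=\{0\}\cup\{\pm s_e\mid e\in D_j\}$. By the previous paragraph,

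$$A_1+B_2\subseteq A_1\cup G,\qquad A_2+B_1\subseteq A_2\cup G.$$

Lemma 3 with $\eta=\beta^{2/3}$ gives $X_1\subseteq A_1$ such that

$$|A_1\setminus X_1|\le3\beta^{1/3}L,\qquad |(X_1+rB_2)\setminus X_1|\le2r\beta^{2/3}L .$$

Put $A_2'=A_2\setminus(X_1+rB_2)$. Then $|A_2\setminus A_2'|\le2r\beta^{2/3}L$, and so $|A_2'+B_1|\le|A_2'|+5r\beta^{2/3}L$. Since $|A_2'+rB_2|\le3L$, Lemma 3 with $\eta=\beta^{1/3}$ gives $X_2\subseteq A_2'$ such that

$$|A_2'\setminus X_2|\le5r\beta^{1/3}L,\qquad |(X_2+rB_2+rB_1)\setminus(X_2+rB_2)|\le6r\beta^{1/3}L .$$

As $B_2$ is symmetric, $X_2+rB_2$ is disjoint from $X_1$. So at most $6r\beta^{1/3}L$ points of $X_1$ are close to a point of $X_2$. Adding the points lost in passing from $A_j$ to $X_j$, we find $O(r\beta^{1/3}L)=O(\beta^{1/6}L)$ pairs. ∎

We return to families of sets. The next proof uses the ball-growing method of Awerbuch [1] and the random chain of Lubell [6]. Its last step, that a family with small comparability components has at most about $W$ members, is in substance due to Galliano and Kang [4].

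**Lemma 5.** *Let $\mathcal G$ be a family of sets of finite lifetime, with at most $N$ of each lifetime. Let $E$ be a set of at most $N^{0.99}$ integers. Suppose that for all $B\subseteq A$ in $\mathcal G$, the difference $\tau(A)-\tau(B)$ is a sum of at most $N$ elements of $E$, repetitions allowed. Then $|\mathcal G|\le W+T$.*

**Proof.** Discard the sets whose size differs from $N/2$ by more than $N^{2/3}$. There are at most $W/N$ of them. Join two remaining sets if they are comparable. A ball of radius $N^2$ in this graph contains at most $N(2N^3+1)^{|E|}$ sets.

Since $(1+1/N)^{N^2}\ge2^N$, around any vertex there is a ball of radius less than $N^2$ whose outer boundary is at most $1/N$ times its size. Keep this ball as a *part*, discard its boundary, and repeat in the rest of the graph. We keep a fraction at least $N/(N+1)$ of the vertices, and sets in different parts are incomparable.

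Replace each part by its *hull*, the union of the intervals $[B,A]$ with $A,B$ in that part. Sets in different hulls are still incomparable. Each hull has at most $2^r$ members, where $r=O(N^{0.99}\log N)$. Let $\mathcal H$ be the union of the hulls.

Any $m$ vertices of the cube span at most $\frac12m\log m$ edges. By successively removing vertices of least degree, we can therefore assign each cube edge within $\mathcal H$ to one of its ends, with at most $r$ edges assigned to any set.

A uniformly random maximal chain of $2^S$ meets $\mathcal H$ in a run of consecutive sets. Let $\mu\ge|\mathcal H|/W$ be the expected number of sets in the run. Given that the chain passes through $X\in\mathcal H$, it uses a specified edge at $X$ with probability at most $3/N$. So the expected number of edges in the run is at most $3r\mu/N$, and hence $\mu-3r\mu/N\le1$. It follows that $|\mathcal G|\le(1+O(r/N))W\le W+T$. ∎

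For $T\le\tau(X)<\infty$, define the *class* of $X$ to be the set $\rho(X)=F^{\tau(X)-T}X$. For classes $a,b$ write $a\to b$ if $F^db\subseteq a$ for some $0\le d\le\delta$. If $Y\subseteq X$ and $d=\tau(X)-\tau(Y)$, then $F^d\rho(Y)\subseteq\rho(X)$. So $d\le\delta$ implies $\rho(X)\to\rho(Y)$. Lemma 2 has two immediate consequences.

**(A)** Comparable sets of the same class have lifetimes that are equal or differ by more than $\delta$.

**(B)** If $a\to b\to c\to a$, then $a=b=c$.

**Lemma 6.** *Let $\mathcal K$ be a set of at most $Q^5$ classes. Let $\Omega$ be the family of all $X$ with $T\le\tau(X)\le2W$ and $\rho(X)\in\mathcal K$. Suppose $\mathcal G$ has at most $N$ sets of each lifetime, and $[F^mB,F^mA]\subseteq\Omega$ whenever $B\subseteq A$ are in $\mathcal G$ and $0\le m\le\delta$. Then $|\mathcal G|\le W+T$.*

**Proof.** We construct a set $E$ as in Lemma 5.

*Step 1: few lifetimes are shared by many sets.* Let $w(\theta)$ be the number of sets in $\Omega$ with lifetime $\theta$. By (A), a chain in $\Omega$ takes at most $3Q^7$ distinct lifetimes.

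At most $2^N/N$ values $\theta$ are the lifetime of more than $N$ subsets of $S$. For any other $\theta$, a chain has at most $1+\log N$ sets of lifetime $\theta$, because the whole interval between two such sets has that lifetime. The members of $\Omega$ with these other lifetimes thus contain no chain of more than $Q^8$ sets, so they number at most $Q^8W$. Hence

$$\#\{\theta\mid w(\theta)>y\}\le2Q^8W/y\qquad(0<y\le\sqrt N). \tag{7}$$

*Step 2: decomposition.* Call a pair $B\subseteq A$ *durable* if, for $0\le m\le20L$, the interval $[F^mB,F^mA]$ lies in $\Omega$ and $\tau$ takes exactly two values on it. Let $E$ be the set of differences $\tau(A)-\tau(B)$ of durable pairs.

For $B\subseteq A$ in $\mathcal G$ and $m\le\delta$, let $h(m)$ be the largest number of distinct lifetimes on a chain in $[F^mB,F^mA]$. This function is nondecreasing and at most $3Q^7$. Since $60Q^7L\le\delta$, there is an $m\le\delta-20L$ with $h(m)=h(m+20L)$.

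Take a chain of $h(m)$ sets with distinct lifetimes in $[F^mB,F^mA]$. By maximality, its extreme lifetimes are those of $F^mB$ and $F^mA$, and its consecutive members form durable pairs. Thus $\tau(A)-\tau(B)$ is a sum of at most $3Q^7\le N$ elements of $E$. It remains to show that $|E|\le N^{0.99}$.

*Step 3: reduction to two orbits.* Cut $\mathbb Z$ into blocks of $L$ consecutive integers. By (7), each block contains a $\theta$ with $w(\theta)\le Q^{19}$. Select one in each block. At most $3Q^{29}$ sets of $\Omega$ have a selected lifetime.

For each durable pair choose $\alpha,\alpha'\in[0,2L)$ such that $A^*=F^\alpha A$ and $B^*=F^{\alpha'}B$ have selected lifetimes. Then

$$\tau(A)-\tau(B)=\tau(A^*)-\tau(B^*)+(\alpha-\alpha').$$

Fix one of the at most $9Q^{58}$ possible pairs $(A^*,B^*)$, and let $D\subseteq(-2L,2L)$ be the set of values $\alpha-\alpha'$ that occur with it. Since $58/2000+23/24<0.99$, it suffices to prove $|D|=O(N^{23/24})$. Passing to a subset if necessary, we may assume $|D|\le N$.

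Put $u_x=F^xA^*$ and $v_y=F^yB^*$. Durability gives:

**(C)** For $d\in D$ and $2L\le x\le18L$ we have $v_{x+d}\subseteq u_x$. The interval $[v_{x+d},u_x]$ lies in $\Omega$, and $\tau$ takes exactly two values on it.

Let $I=[8L,9L)$. Choose $C\subseteq D$ with $|C|\le5\sqrt N$ such that every $d\in D$ is within $L/\sqrt N$ of $C$. For each state $i$, the sets $U=\{x\mid i\in u_x\}$ and $V=\{y\mid i\in v_y\}$ satisfy (6). We write the crossings for state $i$ as triples $(x,d,i)$. These are the triples with $x\in I$, $d\in D$ and $i\in u_x\setminus v_{x+d}$. Every pair $(x,d)\in I\times D$ has at least one crossing.

*Step 4: counting crossings.* Call $(x,d)$ *exceptional* if $d\in C$, or if $w(\tau(u_x))$ or $w(\tau(v_{x+d}))$ exceeds $N^{1/3}$. By (7) there are $O(Q^{18}N^{2/3}L)$ exceptional pairs.

For fixed $d$, (C) shows that a set lies in at most two of the intervals $[v_{x+d},u_x]$. Hence $\sum_{x\in I}2^{|u_x\setminus v_{x+d}|}\le2^{N+1}$. Using $\ell\le2\log N+2^\ell/N^2$, we see that the exceptional pairs have $o(N^{3/4}L)$ crossings altogether.

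Now let $(x,d,i)$ be a crossing with $(x,d)$ not exceptional, and put $y=x+d$. By (C) there are three cases.

1. *$\tau(u_x\setminus\{i\})=\tau(u_x)$.* For given $x$, at most $N^{1/3}$ states $i$ occur in such crossings.

2. *$\tau(u_x\setminus\{i\})=\tau(v_y\cup\{i\})=\tau(v_y)$.* For given $y$, the crossing is determined by these two members of $\Omega$ of lifetime $\tau(v_y)$. There are therefore at most $5N^{2/3}L$ such crossings in all.

3. *$\tau(u_x\setminus\{i\})=\tau(v_y)$ and $\tau(v_y\cup\{i\})=\tau(u_x)$.* Such a crossing is regular. Indeed, let $e\in D\setminus\{d\}$. If $i\notin v_{x+e}$, then $u_x\setminus\{i\}$ gives a third lifetime in $[v_{x+e},u_x]$. If $i\in u_{y-e}$, then $v_y\cup\{i\}$ gives a third lifetime in $[v_y,u_{y-e}]$. Both contradict (C).

Let $g_i$ be the number of $x\in I$ carrying an irregular crossing for state $i$. We have shown that $\sum_ig_i\le N^{3/4}L$. Apply Lemma 4 with $\beta=N^{-1/2}+g_i/L$ and sum over $i$. By concavity, the total number of regular crossings is

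$$O\big(N\cdot(N^{-1/4})^{1/6}L\big)=O(N^{23/24}L).$$

Finally consider a pair $(x,d)$ with no regular crossing. Either it is exceptional, or it has a crossing in case 2, or all its crossings are in case 1.

In the last event, follow a maximal chain from $u_x$ down to $v_{x+d}$. The lifetime drops at some step from $Z$ to $Z\setminus\{i\}$. For given $x$ there are at most $N^{1/3}$ choices for each of $Z$ and $i$. Together they determine $\tau(v_{x+d})$, and hence $d$.

So at most $N^{3/4}L$ pairs have no regular crossing. Thus $(|D|-N^{3/4})L=O(N^{23/24}L)$, as required. ∎

**Proof of the upper bound in Theorem 1(a).** Suppose some set has lifetime $W+5T$. For $\theta\ge T$, let $\mathcal K(\theta)$ be the set of classes of sets of lifetime $\theta$. It decreases as $\theta$ increases. We have $|\mathcal K(2T)|\le2^N/T\le N$ and $\mathcal K(3T)\ne\emptyset$. As $T/\delta$ is much larger than $\log N$, there is a $\theta\in[2T,3T-2\delta]$ with

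$$|\mathcal K(\theta+2\delta)|\ge q/2,\qquad\text{where } q=|\mathcal K(\theta)| .$$

Put $q_0=\lceil2W/\delta\rceil\le3Q^2$. We claim that $q<q_0^2$.

Suppose not. For each class in $\mathcal K(\theta+2\delta)$ choose a set $X$ of that class with lifetime $\theta+2\delta$, and call $\{X,FX,\dots,F^{\delta-1}X\}$ its *strand*. By (A) each strand is an antichain. The strands contain at least $q\delta/2$ sets in all, so their union contains a chain of at least $q/q_0\ge q_0$ sets. The members of this chain have distinct classes.

Cut from the chain at least $q/(2q_0^2)$ disjoint blocks of $q_0$ consecutive members. For block $j$, let $\mathcal K_j$ consist of all $c\in\mathcal K(\theta)$ such that $a\to c\to b$ for some classes $a,b$ of that block.

The sets $\mathcal K_j$ are disjoint. For a common element $c$ would give $c\to b\to a\to c$, with $b$ from the higher block and $a$ from the lower one, contrary to (B). Hence $|\mathcal K_j|\le2q_0^2\le Q^5$ for some $j$.

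Let $\mathcal G$ be the union of the $q_0$ strands that meet this block. If $B\subseteq A$ are in $\mathcal G$, $m\le\delta$ and $Z\in[F^mB,F^mA]$, then $\theta<\tau(Z)\le3T$ and $\rho(A)\to\rho(Z)\to\rho(B)$. So $\rho(Z)\in\mathcal K_j$, and Lemma 6 gives $|\mathcal G|\le W+T$. But $|\mathcal G|=q_0\delta\ge2W$. This proves the claim.

In particular $|\mathcal K(3T)|\le Q^5$. Now let $\mathcal G$ consist of the iterates, with lifetime at least $4T$, of a set of lifetime $W+5T$. Lemma 6 applies with $\mathcal K=\mathcal K(3T)$, whereas $|\mathcal G|=W+T+1$. This contradiction shows that $\lambda_N<W+5T$. ∎

We close with three remarks.

First, an orbit can have more than $W$ members. For odd $N\ge3$, let a monotone map run cyclically through the middle layer of $\{1,\dots,N-1\}$, ending with $M$. Retain the element $N$ exactly when it is present and the rest of the set is not contained in $M$. This gives an orbit of $(1+1/N)W$ sets. The true order of the error term in Theorem 1 remains open.

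Second, the proof of Theorem 1(b) shows that an orbit which ever enters a family closed under supersets does so within $\lambda_N$ steps. So if a Markov decision process with $N$ states can be surely synchronized in a target set, in the sense of [2], this can be done within $(1+o(1))W$ steps. The same bound holds for the shortest word accepted by a one-letter alternating automaton with $N$ states and positive Boolean transitions.

Third, the smallest component in (1) behaves quite differently. The sets used for it in [11, Lemma 2] are determined by the powers of a single Boolean $N\times N$ matrix. Such powers are periodic from exponent $(N-1)^2+1$ on (Schwarz [8]), so this number can replace $2^N$ in that lemma. Together with Theorem 2 this shows that the sup-norm in (1) also contracts within $(1+o(1))W$ steps. We have proved sharpness only for the largest component.

## References

[1] B. Awerbuch, Complexity of network synchronization, J. ACM 32 (1985), 804–823.

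[2] L. Doyen, T. Massart and M. Shirmohammadi, The complexity of synchronizing Markov decision processes, arXiv:1604.01942.

[3] L. Doyen and M. van den Bogaard, Bounds for synchronizing Markov decision processes, arXiv:2204.12814.

[4] J. Galliano and R.J. Kang, Largest component in Boolean sublattices, arXiv:2411.07985.

[5] W. Just and G.A. Enciso, Analogues of the Smale and Hirsch theorems for cooperative Boolean and other discrete systems, arXiv:0711.0138.

[6] D. Lubell, A short proof of Sperner's lemma, J. Combin. Theory 1 (1966), 299.

[7] G. Petridis, New proofs of Plünnecke-type estimates for product sets in groups, Combinatorica 32 (2012), 721–733.

[8] Š. Schwarz, On a sharp estimation in the theory of binary relations on a finite set, Czechoslovak Math. J. 20 (1970), 703–714.

[9] P.J. Schweitzer and A. Federgruen, Geometric convergence of value-iteration in multichain Markov decision problems, Adv. Appl. Prob. 11 (1979), 188–217.

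[10] E.D. Sontag, Monotone and near-monotone network structure (part I), arXiv:q-bio/0612032.

[11] W.H.M. Zijm, Geometric convergence in average reward Markov decision processes, Memorandum COSOR 80-08, Eindhoven, 1980.
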